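# A sharp smoothness threshold for estimating one coefficient of a high-order time-varying autoregression

Claude

*Autonomous unpublished manuscript*

We consider estimation of one coefficient function $a_i$ of a stable time-varying autoregression of order $p$ with i.i.d. innovations. The function $a_i$ has Hölder smoothness $m$, while the other coefficients and the innovation scale have smoothness $\beta\le\min\{m,1\}$. For $i\ge23$ and $p\ge(2+1/(2\beta))i$, we show that the minimax squared $L_2$ risk over innovation laws with bounded fourth moments is of order $T^{-2m/(2m+1)}+T^{-4\beta}$. The second term comes from an explicit example with Rademacher innovations. In this range, $a_i$ can therefore be estimated at its own rate exactly when $\beta\ge m/(4m+2)$. The upper bound holds for all $i$ and $p$. If the scale is only required to be continuous and to lie between two positive constants, a power of $T$ is lost below the same threshold whenever $i\ge3$ and $p\ge i+4$.

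*Keywords:* minimax lower bounds; non-stationary processes; nuisance functions; time series; time-varying autoregression

## 1. Introduction

The coefficients of a non-stationary autoregression need not be equally regular. One may drift slowly while the others fluctuate, and one would like to estimate the regular coefficient as accurately as its own smoothness allows.

Suppose that we observe $X_1,\dots,X_T$ from the model

$$X_t+\sum_{j=1}^p a_j(t/T)X_{t-j}=\sigma(t/T)\varepsilon_t, \tag{1.1}$$

with i.i.d. innovations of mean zero and variance one. We set $a_j(s)=a_j(0)$ and $\sigma(s)=\sigma(0)$ for $s<0$, and take the process to be stationary up to time zero.

Dahlhaus, Neumann and von Sachs (1999, Theorem 2.2) showed that wavelet thresholding estimates $a_i$ at the rate $(\log T/T)^{2m_i/(2m_i+1)}$, where $m_i$ is the smoothness of $a_i$ alone. Their innovations need not be Gaussian. The other coefficients do not enter the rate, but they must satisfy Assumption 4 of that paper, which for Hölder classes requires an exponent above one. We ask how far this requirement can be lowered by any estimator.

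Moulines, Priouret and Roueff (2005) proved the pointwise lower bound $T^{-2m/(2m+1)}$ for coefficients of common smoothness $m$, and attained it recursively for $m\le2$. Fan and Zhang (1999) treated unequal smoothness in varying coefficient regression. Zhang and Wu (2012) and Truquet (2017) estimated constant coefficients at the parametric rate when the others vary smoothly. None of these results gives a lower bound in terms of the smoothness $\beta$ of the other coefficients.

A first-order correction for those coefficients leaves a quadratic bias, at best of order $T^{-2\beta}$. One might hope to remove it by corrections of higher order, as is done in other nuisance problems (see Bonhomme *et al.* 2026). We show that in model (1.1) this is in general impossible. The resulting rate has the form found by Wang, Brown, Cai and Levine (2008) for a variance function in the presence of a rough mean. Like them, we randomize the nuisance functions on the scale of the observation grid. However, a random mean imitates a variance directly, whereas here the coefficients at some lags must imitate the coefficient at another.

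Our construction rests on the identity $(\varepsilon_u-\varepsilon_v)(\varepsilon_u+\varepsilon_v)=0$ for random signs. If one perturbation of the process is proportional to the first factor and another to the second, the two are never seen together. Their correlation is then unobservable, like that of two potential outcomes (Holland 1986). We arrange that, at every time, the coefficient at lag $i$ is proportional to the product of the amplitudes of two such perturbations.

Section 2 states the results. Section 3 describes the construction, and Section 4 proves the main theorem. Section 5 treats short lags, and Section 6 gives an estimator that attains the bound. Two auxiliary lemmas are in the Appendix.

## 2. Assumptions and the main results

Fix $1\le i\le p$, $m>0$, $0<\beta\le\min\{m,1\}$, $\rho>0$ and $L\ge3$. Let $H(m,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil m\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $m-\lceil m\rceil+1$ and constant $L$. Positive constants $c,C$ depend only on these fixed quantities and may change from line to line. Throughout, $T$ is sufficiently large.

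**Assumption 1.** $a_i\in H(m,L)$, and $a_j\in H(\beta,L)$ for $j\ne i$.

**Assumption 2.** $1+\sum_ja_j(s)z^j\ne0$ for $|z|\le1+\rho$ and $s\in[0,1]$. The function $\sigma$ is continuous, with $L^{-1}\le\sigma\le L$.

**Assumption 3.** $\sigma\in H(\beta,L)$.

Let $\mathscr E$ be a set of innovation laws with mean zero, variance one and fourth moment at most $L$. Define

$$\mathscr R_T=\inf_{\hat a_i}\ \sup\ \mathrm E\|\hat a_i-a_i\|^2_{L_2[0,1]},$$

where the supremum is over $\mathscr E$ and all parameter functions satisfying Assumptions 1–3. Define $\mathscr R_T^*$ in the same way, without Assumption 3. The Rademacher law is the uniform law on $\{-1,1\}$.

**Theorem 2.1.** *Let $i\ge23$ and $p\ge Ki$, where $K=\lfloor1/(2\beta)\rfloor+2$. If $\mathscr E$ contains the Rademacher law, then $\mathscr R_T\ge cT^{-4\beta}$.*

**Theorem 2.2.** *For all $1\le i\le p$,*

$$\mathscr R_T\le C\big(T^{-2m/(2m+1)}+T^{-4\beta}\big),\qquad \mathscr R_T^*\le C\big(T^{-2m/(2m+1)}+T^{-2\beta}\big).$$

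**Corollary 2.3.** *Let $i\ge23$, and let $\mathscr E$ contain the Rademacher and standard normal laws.*

*(i) If $p\ge Ki$, then $\mathscr R_T\asymp T^{-2m/(2m+1)}+T^{-4\beta}$.*

*(ii) If $m\ge1$ and $p\ge5i$, then $\mathscr R_T=O(T^{-2m/(2m+1)})$ if and only if $\beta\ge m/(4m+2)$. For smaller $\beta$, the risk is larger by a power of $T$.*

Dahlhaus *et al.* (1999) impose no modulus of continuity on $\sigma$. If the risk is taken uniformly over such scale functions, the obstruction already appears at short lags.

**Theorem 2.4.** *Let $i\ge3$ and $p\ge i+4$. If $\mathscr E$ contains the Rademacher law, then*

$$\mathscr R_T^*\ge c\min\big\{T^{-4\beta},\,T^{-40m/(41m+20)}\big\}.$$

*For $\beta<m/(4m+2)$, this exceeds $T^{-2m/(2m+1)}$ by a power of $T$.*

*Remark 2.5.* The Rademacher law satisfies the cumulant condition of Dahlhaus *et al.* (1999), and in both lower bounds it may be known to the statistician. The two candidates for $a_i$ in Theorem 2.1 are $\pm cT^{-2\beta}\chi$ with a fixed $C^\infty$ function $\chi$, so they eventually lie in every Besov ball. They cannot be distinguished asymptotically, so the bound also applies to the truncated loss of that paper. Hence its rate cannot hold for all $i$ and $p$, for any estimator, if the other coefficients and $\sigma$ have Hölder exponent below $m_i/(4m_i+2)$.

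*Remark 2.6.* We do not claim that the restrictions on $i$ and $p$ are minimal, and we do not determine the exact order of $\mathscr R_T^*$. Both examples use a rough $\sigma$. They give no lower bound for submodels with constant scale or Gaussian innovations.

## 3. Construction of the least favourable coefficients

In this section and in the proof of Theorem 2.1, $i\ge23$ and the $\varepsilon_t$ are Rademacher variables. We first construct autoregressions whose order grows with $t$. They are truncated in Section 4. The backshift operator $B$ acts on the observations only.

### 3.1. A pairing of the time points

Choose $d\in\{3,4,5,6\}$ with $d\equiv i\pmod4$. Checking $i=23,24,25,26$ shows that

$$i\ge2d+14. \tag{3.1}$$

With $\alpha=(1+\rho)^{-16}/24$, put

$$A(B)=\sum_l\alpha_lB^l=1+\alpha B^d\,(B-B^2+B^3-B^4+B^7-B^{10}),$$

and let $\alpha_l=0$ for $l<0$.

We divide the integers into pairs $(u,v)$, with *leader* $u$, *partner* $v=v(u)$ and *gap* $k=u-v$. The leaders are the integers $u\equiv1\pmod4$, with gap 1, and $u\equiv2\pmod4$, with gap 3.

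Each time $t$ is also assigned an earlier pair, whose leader is $u(t)=t-i+n_t$:

| $t \bmod 4$ | $n_t$ | $u(t)\bmod4$ | gap $k_t$ of the assigned pair |
|---|---|---|---|
| 0 | $d+10$ | 2 | 3 |
| 1 | $d+4$ | 1 | 1 |
| 2 | $d+3$ | 1 | 1 |
| 3 | $d+2$ | 1 | 1 |

In every row,

$$\alpha_{n_t-k_t}=-\alpha_{n_t},\qquad|\alpha_{n_t}|=\alpha. \tag{3.2}$$

### 3.2. An unobservable sign

Let $\delta=c_0T^{-\beta}$, with $c_0$ small, and let $\vartheta\in\{-1,1\}$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,1]$.

For leaders $u\ge1$, take independent uniform signs $h_u$, independent of the innovations. For leaders $u\le0$, set $h_u=0$. Define

$$r_u=\frac{\delta h_u}{1-\delta h_u},\qquad \xi_t=\vartheta\,\delta\,\chi(t/T)\operatorname{sgn}(\alpha_{n_t})\,h_{u(t)}.$$

For any sequence $e=(e_t)$, let

$$(M_\vartheta e)_t=e_t+r_t\big(e_t-e_{v(t)}\big)+\xi_t\big(e_{u(t)}+e_{v(u(t))}\big), \tag{3.3}$$

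where the middle term is omitted if $t$ is a partner.

**Proposition 3.1.** *The conditional law of $M_\vartheta\varepsilon$ given $\varepsilon$ does not depend on $\vartheta$.*

*Proof.* Fix $\varepsilon$ and a pair $(u,v)$ with $u\ge1$. If $\varepsilon_u=\varepsilon_v$, the term containing $r_u$ vanishes, and $h_u$ enters (3.3) only through $\vartheta h_u$. If $\varepsilon_u=-\varepsilon_v$, every term containing $\vartheta h_u$ vanishes, and only $h_u$ enters. Thus $M_\vartheta\varepsilon$ is a fixed function of one sign for each pair. These signs are independent and uniform for either value of $\vartheta$. □

### 3.3. The autoregressive representation

Let $\eta_1,\dots,\eta_T$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of $(h,\varepsilon)$, and let $\eta_t=0$ for $t\le0$. These variables will conceal the truncation error. Put $A_t(B)=A(B)-\delta\eta_tB^{i+1}$.

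Define polynomials $c_t(B)=\sum_lc_{t,l}B^l$ by

$$c_t(B)=A_t(B)-\xi_tB^{i-n_t}\big\{(1-\delta h_u)c_u(B)+(1+\delta h_u)B^{k_t}c_v(B)\big\}, \tag{3.4}$$

where $(u,v)$ is the pair assigned to $t$. The recursion terminates because $\xi_t=0$ for $t\le T/4$. Finally, for each pair $(u,v)$ with gap $k$, set

$$b_v=c_v,\quad\sigma_v=1,\qquad b_u=c_u+r_uB^kc_v,\quad\sigma_u=1+r_u. \tag{3.5}$$

Every $b_t(B)=\sum_lb_{t,l}B^l$ has constant term one. For $t\le0$, we have $b_t=A$ and $\sigma_t=1$.

**Proposition 3.2.** *If two sequences satisfy $b_t(B)X_t=\sigma_te_t$ for all $t\le T$, then $A_t(B)X_t=(M_\vartheta e)_t$ for all $t\le T$.*

*Proof.* Write $Y_t=c_t(B)X_t$. By (3.5), each pair satisfies $Y_v=e_v$ and $Y_u=e_u+r_u(e_u-e_v)$. Consequently,

$$(1-\delta h_u)Y_u+(1+\delta h_u)Y_v=e_u+e_v.$$

By (3.4), $A_t(B)X_t=Y_t+\xi_t(e_{u(t)}+e_{v(u(t))})$, which is (3.3). □

**Proposition 3.3.** *For every realization of $(h,\eta)$ and every $t\le T$:*

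*(i) $b_{t,i}=2\alpha\vartheta\delta^2\chi(t/T)$;*

*(ii) $\sum_l|b_{t,l}-\alpha_l|+|\sigma_t-1|\le C\delta$;*

*(iii) $\sum_{l>Ki}|b_{t,l}|\le C\delta^K$.*

*Proof.* (i) By (3.4), $c_{s,l}=\alpha_l$ for $l<i-n_s$. Let $(u,v)$ be assigned to $t$. The table gives

$$n_t+n_u\le2d+13,\qquad n_t-k_t+n_v\le2d+13.$$

By (3.1), $c_u$ therefore agrees with $A$ up to degree $n_t$, and $c_v$ agrees with $A$ up to degree $n_t-k_t$. For $0\le l\le3$, we also have $\alpha_{i-l}=0$. Hence

$$c_{t,i-l}=-\xi_t\big\{(1-\delta h_u)\alpha_{n_t-l}+(1+\delta h_u)\alpha_{n_t-k_t-l}\big\}. \tag{3.6}$$

Taking $l=0$ and using (3.2), we obtain

$$c_{t,i}=2\delta h_u\xi_t\alpha_{n_t}=2\alpha\vartheta\delta^2\chi(t/T),$$

since $h_u^2=1$ whenever $\chi(t/T)\ne0$.

By (3.5), it remains to show that $c_{v,i-k}=0$ when $v$ is the partner in a pair with gap $k$.

- If $v\equiv0\pmod4$, then $k=1$. Formula (3.6) with $t=v$ and $l=1$ involves $\alpha_{d+9}$ and $\alpha_{d+6}$, which vanish.
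- If $v\equiv3\pmod4$, then $k=3$. Formula (3.6) with $t=v$ and $l=3$ involves $\alpha_{d-1}$ and $\alpha_{d-2}$, which vanish because $d\ge3$.

(ii), (iii) Iterate (3.4). The terms with $q$ factors $\xi$ have coefficients whose absolute values sum to at most $2(2\delta)^q$. This gives (ii). Since $i-n_t+k_t\le i-4$, these terms have degree at most $q(i-4)+i+1$. Passing to $b_t$ adds at most 3 to the degree. For $q\le K-1$, the degree is thus at most $Ki-4K+8\le Ki$, which gives (iii). □

## 4. Proof of the main theorem

We use two standard facts about the Hellinger affinity $\int\sqrt{\mathrm dP\,\mathrm dQ}$. First, by successive integration, the affinity of two joint laws is at least the product of the infima of their successive conditional affinities.

The second is Assouad's lemma (see Tsybakov 2009, Chapter 2). Let $a_i$ range over the functions $\sum_\nu\pm\psi_\nu$, where the $\psi_\nu$ have disjoint supports, and attach to each function a prior on the other parameters. Suppose that the laws of the data have affinity at least $c$ whenever exactly one sign differs. Then the minimax risk is at least $c'\sum_\nu\|\psi_\nu\|^2$, where $c'>0$ depends only on $c$.

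*Proof of Theorem 2.1.* For $0\le t\le T$, set $a_j(t/T)=b_{t,j}$ for $j\le p$, and $\sigma(t/T)=\sigma_t$. Interpolate $\sigma$ and the $a_j$, $j\ne i$, linearly. By Proposition 3.3(i), we may take

$$a_i=2\alpha\vartheta\delta^2\chi.$$

This defines a prior for each $\vartheta$.

A piecewise linear function on this grid with oscillation $C\delta$ has $\beta$-Hölder constant at most $C\delta T^\beta$. Assumptions 1 and 3 therefore hold if $c_0$ is small. Moreover,

$$\sum_j|a_j(s)|(1+\rho)^j\le\tfrac14+C\delta,$$

so Assumption 2 holds as well. The same bound and (1.1) give

$$\tfrac12\le|X_t|\le\tfrac32\qquad\text{for all }t\le T. \tag{4.1}$$

The process satisfies $b_t(B)X_t=\sigma_t(\varepsilon_t+\zeta_t)$, where

$$\zeta_t=\sigma_t^{-1}\sum_{l>p}b_{t,l}X_{t-l}.$$

By Proposition 3.3(iii), $|\zeta_t|\le C\delta^K$. Proposition 3.2 now yields, for $1\le t\le T$,

$$A(B)X_t=\delta\tilde\eta_tX_{t-i-1}+(M_\vartheta\varepsilon)_t,\qquad \tilde\eta_t=\eta_t+\frac{(M_\vartheta\zeta)_t}{\delta X_{t-i-1}}. \tag{4.2}$$

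The values $X_t$, $t\le0$, are functions of $\varepsilon$ alone. Hence (4.2) expresses the sample as $\Psi(\tilde\eta,M_\vartheta\varepsilon,\varepsilon)$, for a map $\Psi$ that does not depend on $\vartheta$.

Condition on $(h,\varepsilon)$. The variable $\eta_t$ enters $b_t$ only at lag $i+1\le p$. Thus $\tilde\eta_t-\eta_t$ is a function of $\eta_1,\dots,\eta_{t-1}$, or equivalently of $\tilde\eta_1,\dots,\tilde\eta_{t-1}$. By (4.1), it is bounded by $C\delta^{K-1}$.

The square root of the density of $\eta_t$ is Lipschitz and compactly supported. The conditional laws of $\tilde\eta$ and $\eta$ therefore have affinity at least

$$(1-C\delta^{2K-2})^T,$$

which tends to one because $\beta(2K-2)>1$.

It follows that the law of the sample is within $o(1)$, in total variation, of the law of $\Psi(\eta,M_\vartheta\varepsilon,\varepsilon)$. By Proposition 3.1, the latter does not depend on $\vartheta$. The two priors thus give asymptotically indistinguishable samples. Assouad's lemma with the single function $\psi_1=2\alpha\delta^2\chi$ gives $\mathscr R_T\ge c\delta^4$. □

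*Proof of Corollary 2.3.* Take normal innovations, $\sigma=1$ and $a_j=0$ for $j\ne i$. Let $a_i$ be a sum of $M\asymp T^{1/(2m+1)}$ disjoint smooth bumps in $(0,1)$, with arbitrary signs, width $1/M$ and height $cM^{-m}$. Changing one sign gives Kullback–Leibler divergence

$$\tfrac12\sum_t\{\Delta a_i(t/T)\}^2\,\mathrm EX_{t-i}^2\le CTM^{-2m-1}\le C,$$

so the affinity is bounded below. Hence $\mathscr R_T\ge cT^{-2m/(2m+1)}$, and Theorems 2.1 and 2.2 give (i).

For (ii), sufficiency follows from Theorem 2.2. If $\beta<m/(4m+2)$, choose $\beta'$ strictly between $\max\{\beta,1/8\}$ and $m/(4m+2)$. Then $H(\beta',L)\subset H(\beta,L)$, and Theorem 2.1 applies to $\beta'$ with $K\le5$. □

## 5. A lower bound at short lags

Without Assumption 3, a prior on $\sigma$ can give $\sigma_t\varepsilon_t$ a fixed regular density. It then suffices to match expansions of the likelihood to second order.

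### 5.1. An auxiliary identity

Fix an even probability density $f$ supported on $\{1\le|x|\le2\}$. Let it be positive and smooth in the interior, and a multiple of the 100th power of the distance to the boundary near each boundary point. Choose a smooth even function $g_1$, compactly supported in the interior, with

$$2\int_1^2xg_1f\,\mathrm dx=-\int_1^2xf\,\mathrm dx.$$

With $\alpha$ as before, define functions on $1\le|x|,|y|,|z|\le2$ by

$$g_0f=\frac{x(g_1f)'-f}{\alpha},\qquad g_2(x,y,z)f(x)=\frac1{z^2}\Big\{\int_1^{|x|}r\,g_0(r)f(r)\,\mathrm dr-\alpha y^2g_1(x)f(x)\Big\}.$$

Integration by parts gives $\int_1^2rg_0f\,\mathrm dr=0$. Near each boundary point, $g_0$ is constant and $g_2$ is consequently a polynomial in $|x|$. Thus $g_0,g_1,g_2$ are even in each argument and are bounded together with their derivatives. Substitution shows that

$$-yf-(x+\alpha y)g_0f+(x+\alpha y)\,y\,(g_1f)'+z^2\partial_x(g_2f)=0. \tag{5.1}$$

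### 5.2. Proof of Theorem 2.4

Put

$$\delta=c_0\min\{T^{-\beta},T^{-10m/(41m+20)}\},\qquad n=\lceil\delta^{-1/5}\rceil,\qquad\kappa=\delta^{1/20}.$$

Let $\tau$ be a sum of $M=\lfloor\delta^{-2/m}\rfloor$ disjoint smooth bumps in $(0,1)$, with arbitrary signs, width $1/M$ and a small fixed height. Then $\delta^2\tau\in H(m,L)$. Write $\tau_t=\tau(t/T)$.

Let $W_t=X_t-\alpha X_{t-1}$. Set $k=4$ if $i=3$, and $k=2$ otherwise. In this section, the indices associated with $t$ are $u=t-i+1$, $v=t-i$ and $w=u-k$. The four linear forms

$$F_t^1=W_u+\alpha W_v=X_u-\alpha^2X_{u-2},\quad F_t^2=W_w,\quad F_t^3=W_{t-1},\quad F_t^4=W_{t-k}$$

involve only lags in $\{1,\dots,i+4\}\setminus\{i\}$. Note that $F_u^3=W_v$ and $F_u^4=W_w$.

Let $W_t=\varepsilon_t$ for $t\le0$. For $t\ge1$, signs $h_t^l$ and scales $\sigma_t\in[1,2]$, consider

$$W_t=\sigma_t\varepsilon_t+y_t,\qquad y_t=\delta\sum_{l=1}^4h_t^lF_t^l+\delta^2\tau_tW_v.$$

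This is model (1.1) with $a_i=-\delta^2\tau$. After linear interpolation of the other parameters, Assumptions 1 and 2 hold for small $c_0$, and the process is uniformly bounded.

Divide $\{1,\dots,T\}$ into consecutive blocks of length $n$, the last possibly shorter. For a block $J$, let $J^\circ=\{t\in J:w\in J\}$, so that $\#(J\setminus J^\circ)\le i+3$. The prior is independent across blocks. Relative to independent uniform signs and independent scales with density $2f$ on $[1,2]$, its density on $J$ is

$$\omega=\prod_{t\in J^\circ}\Big[1+\tau_t\big\{\delta h_t^1g_0(\sigma_u)+h_t^1h_u^3g_1(\sigma_u)+h_t^2h_u^4g_2(\sigma_u,\sigma_v,\sigma_w)\big\}\Big].$$

If the bumps are low enough, each factor lies in $[1/2,3/2]$. Averaging $\omega$ over the signs $h_t^1,h_t^2$ gives one. Hence $\omega$ is a probability density and leaves the marginal law of the scales unchanged.

Let $P(e)=\prod_{t\in J}f(e_t)$, and regard $\omega$ as a function of $e$ through $\sigma_t=|e_t|$. For fixed $h$, the map $W\mapsto W-y$ is triangular with Jacobian one. Given the past, $(W_t)_{t\in J}$ therefore has density

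$$q_\tau(W)=\mathrm E_h\big[(P\omega)(W-y)\big],$$

where $\mathrm E_h$ denotes the uniform average over signs.

We expand this in $\delta$, holding $n$, $\kappa$ and $\tau$ fixed, on the set

$$G=\{W:\ 1+\kappa\le|W_t|\le2-\kappa\text{ for all }t\in J\}.$$

The constant term is $P$. The linear term is odd in $h$ and averages to zero. With $\partial_t=\partial/\partial W_t$, the coefficient of $\delta^2$ is

$$\begin{aligned}&\frac12\sum_{t\in J}\sum_l(F_t^l)^2\partial_t^2P-\sum_{t\in J}\tau_tW_v\partial_tP\\&\quad+\sum_{t\in J^\circ}\tau_t\big\{-F_t^1\partial_t(Pg_0)+F_t^1W_v\,\partial_t\partial_u(Pg_1)+W_w^2\,\partial_t\partial_u(Pg_2)\big\}.\end{aligned}$$

By (5.1) with $(x,y,z)=(W_u,W_v,W_w)$, the coefficient of $\tau_t$ vanishes for every $t\in J^\circ$.

To bound the remainder, note that $|f^{(l)}|\le C\kappa^{-l}f$ for $l\le3$ at distance at least $\kappa/2$ from the boundary. The factors of $\omega$ have bounded logarithmic derivatives. Since $n\delta/\kappa\to0$, the value of $(P\omega)(W-y)$ changes by at most a constant factor over the range of the expansion. After averaging over $h$, the remainder is thus at most $C(n\delta/\kappa)^3P$.

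On $G$, we conclude that $q_\tau\ge P/2$ and that any two choices $\tau,\tau'$ satisfy

$$|q_\tau-q_{\tau'}|\le C\{\delta^2/\kappa+(n\delta/\kappa)^3\}P\le C\delta^{39/20}P.$$

Under either density, $G^c$ has probability at most $Cn\kappa^{101}\le C\delta^4$. Hence

$$\int(\sqrt{q_\tau}-\sqrt{q_{\tau'}})^2\le C\delta^{39/10},$$

uniformly in the past.

Changing one sign of $\tau$ changes the conditional laws of at most $C(T\delta^{2/m}/n+1)$ blocks. Their squared Hellinger distances sum to at most

$$C\big(T\delta^{2/m+41/10}+\delta^{39/10}\big)\le C.$$

The affinity of neighbouring hypotheses is therefore bounded below, and Assouad's lemma gives $\mathscr R_T^*\ge c\delta^4$. □

## 6. An estimator attaining the bound

Write $x_t=(X_{t-1},\dots,X_{t-p})'$, $\mathbf a_t=(a_1(t/T),\dots,a_p(t/T))'$ and $\sigma_t=\sigma(t/T)$. Let

$$z_t=\frac{x_t}{1+|x_t|^2},\qquad Q_t=I-z_tx_t',\qquad R_{t,k}=Q_tQ_{t+1}\cdots Q_{t+k-1},$$

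with $R_{t,0}=I$. Each $Q_t$ is symmetric, satisfies $0\le Q_t\le I$, and is a Lipschitz function of $x_t$. With $\ell=\lceil\log^2T\rceil$, define

$$U_t=-\sum_{k=0}^{\ell-1}R_{t,k}z_{t+k}X_{t+k},\qquad p<t\le T-\ell.$$

The matrices $Q_t$ are those of the recursive algorithm studied by Moulines *et al.* (2005). We multiply them in the opposite order, which makes the weights predictable. This device is the decorrelation method of Deshpande *et al.* (2018).

Let $N=\lceil T^{2m/(2m+1)}\rceil$. For $s\in[0,1]$, let $J$ consist of the $N$ integers in $(p,T-\ell]$ nearest to $sT$. Let $w_t$, $t\in J$, be the weights of the least-squares polynomial fit of degree $\lceil m\rceil-1$, evaluated at $sT$. They reproduce polynomials of that degree, and their maximum modulus and total variation are $O(1/N)$. Our estimator is

$$\hat a_i(s)=\sum_{t\in J}w_t(U_t)_i.$$

It uses $m$, but not $\beta$ or the innovation law.

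*Proof of Theorem 2.2.* Since $R_{t,k}z_{t+k}x_{t+k}'=R_{t,k}-R_{t,k+1}$, summation by parts gives

$$U_t=\mathbf a_t+\sum_{k=1}^{\ell-1}R_{t,k}(\mathbf a_{t+k}-\mathbf a_{t+k-1})-R_{t,\ell}\mathbf a_{t+\ell-1}-\sum_{k=0}^{\ell-1}R_{t,k}z_{t+k}\sigma_{t+k}\varepsilon_{t+k}. \tag{6.1}$$

We average with the weights $w_t$ and bound each contribution in root mean square, uniformly in $s$.

The $i$th component of the first term gives $a_i(s)+O((N/T)^m)=a_i(s)+O(N^{-1/2})$. The third term is $O(e^{-c\ell})$ by Lemma A.2(i). For fixed $k$, the summands of the fourth term are martingale differences in $t$. That term therefore contributes at most $\sum_kCe^{-ck}N^{-1/2}=O(N^{-1/2})$.

It remains to bound $\sum_{k<\ell}D_k$, where

$$D_k=\sum_{t\in J}w_tR_{t,k}(\mathbf a_{t+k}-\mathbf a_{t+k-1}).$$

Lemma A.2(i) gives $(\mathrm E|D_k|^2)^{1/2}\le Ce^{-ck}T^{-\beta}$. This proves the bound for $\mathscr R_T^*$.

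Now suppose that Assumption 3 holds. We may assume $\beta\le1/4$, since lowering $\beta$ to $1/4$ enlarges the class without changing the order of the asserted bound.

*Variance of $D_k$.* By Lemma A.1, changing $\varepsilon_r$ by an amount $\Delta$ changes $Q_t$, $t>r$, by at most $Ce^{-c(t-r)}|\Delta|$. Each $Q_t$ occurs in at most $k$ of the products. Thus $D_k$ changes by at most

$$CkT^{-\beta}N^{-1}e^{-c(\min J-r)_+}|\Delta|,$$

and it does not change if $r\ge\max J+k$. The Efron–Stein inequality gives $\mathrm E|D_k-\mathrm ED_k|^2\le Ck^2T^{-2\beta}/N$. The total contribution of these fluctuations is $O(\ell^2T^{-\beta}N^{-1/2})=O(N^{-1/2})$.

*Mean of $D_k$.* We use a discrete version of the argument of Young (1936). Write $F_t=\mathrm ER_{t,k}$. For an integer interval $[r,r')\subset J$, put

$$S(r,r')=\sum_{t=r}^{r'-1}F_t(\mathbf a_{t+k}-\mathbf a_{t+k-1}),\qquad\Xi(r,r')=F_r(\mathbf a_{r'+k-1}-\mathbf a_{r+k-1}).$$

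These agree on intervals of length one, and $|\Xi|\le Ce^{-ck}$. For $r<q<r'$, Lemma A.2(ii) gives

$$|\Xi(r,q)+\Xi(q,r')-\Xi(r,r')|=|(F_q-F_r)(\mathbf a_{r'+k-1}-\mathbf a_{q+k-1})|\le Ce^{-ck}\Big(\frac{r'-r}T\Big)^{2\beta}.$$

Repeated bisection produces $O(N2^{-j})$ intervals with length in $[2^j,2^{j+1})$. Since $2\beta<1$,

$$|S(r,r')|\le Ce^{-ck}\Big\{1+NT^{-2\beta}\sum_{j\ge0}2^{-j(1-2\beta)}\Big\}\le Ce^{-ck}(1+NT^{-2\beta}).$$

Summation by parts against the weights gives $|\mathrm ED_k|\le Ce^{-ck}(N^{-1}+T^{-2\beta})$.

Altogether, $\mathrm E\{\hat a_i(s)-a_i(s)\}^2\le C(N^{-1}+T^{-4\beta})$. Integration over $s$ completes the proof. □

## Appendix

Assumptions 1 and 2 are in force, and $\mathscr F_t$ is the $\sigma$-field generated by $\{\varepsilon_r:r\le t\}$. Write (1.1) as $x_{t+1}=\Phi_tx_t+(\sigma_t\varepsilon_t,0,\dots,0)'$, where $\Phi_t$ is the companion matrix.

**Lemma A.1.** *For $r\le t\le T$, we have $\|\Phi_t\Phi_{t-1}\cdots\Phi_r\|\le Ce^{-c(t-r)}$.*

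For $r\ge1$, this is Proposition 13 of Moulines *et al.* (2005), which holds uniformly over Hölder balls of any positive exponent under the root condition. For non-positive times the matrix is constant, and their Lemma 12 gives the same bound. In particular, $\mathrm E|x_t|^2\le C$.

**Lemma A.2.** *For $t+k\le T$ and $t'+k\le T$:*

*(i) $\mathrm E\|R_{t,k}\|^2\le Ce^{-ck}$;*

*(ii) under Assumption 3, $\|\mathrm ER_{t,k}-\mathrm ER_{t',k}\|\le Ce^{-ck}(|t-t'|/T)^\beta$.*

Bounds of type (i) also underlie the analysis of Moulines *et al.* (2005). We include a direct proof.

*Proof.* (i) Let $v$ be an $\mathscr F_{t-1}$-measurable unit vector. Put $v_j=R_{t,j}'v$ and $d_j=(v_j'x_{t+j})^2/(1+|x_{t+j}|^2)$. Then

$$|v_{j+1}|^2\le|v_j|^2-d_j,\qquad|v_{j+1}-v_j|^2\le d_j,$$

and hence

$$\frac{(v'x_{t+p})^2}{1+|x_{t+p}|^2}\le\Big(\sum_{j=0}^p\sqrt{d_j}\Big)^2\le(p+1)(1-|v_{p+1}|^2). \tag{A.1}$$

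By Lemma A.1, there are constants $n>p$ and $C_0$ such that

$$\mathrm E(|x_{t+n}|^2\mid\mathscr F_{t-1})\le\tfrac14|x_t|^2+C_0.$$

Given $\mathscr F_{t-1}$, the vector $x_{t+p}$ is an affine function of $p$ new innovations. Its linear part is triangular with bounded inverse, so $\mathrm E\{(v'x_{t+p})^2\mid\mathscr F_{t-1}\}\ge c$. If $|x_t|^2\le4C_0$, the conditional fourth moment of $x_{t+p}$ is bounded. By the Cauchy–Schwarz inequality, the left-hand side of (A.1) then has conditional mean at least $c$. On this event, therefore, $\mathrm E(|v_n|^2\mid\mathscr F_{t-1})\le1-c_1$ for some $c_1>0$.

Let $V(x)=1+\lambda|x|^2$ with $\lambda=c_1/(4C_0)$. Since $|v_n|\le1$,

$$\mathrm E\{|v_n|^2V(x_{t+n})\mid\mathscr F_{t-1}\}\le\begin{cases}1-c_1/2,&|x_t|^2\le4C_0,\\ 1+\lambda|x_t|^2/2,&|x_t|^2>4C_0.\end{cases}$$

Both bounds are at most $(1-c)V(x_t)$. Iterating over blocks of length $n$ and summing over an orthonormal basis of vectors $v$ gives (i).

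(ii) Drive a second process $\tilde X$ by the same innovations, with its parameters shifted by $t'-t$ time steps. Then $\tilde R_{t,k}$ has the law of $R_{t',k}$. The difference $X-\tilde X$ solves the recursion (1.1) with an input whose root mean square is at most $C(|t-t'|/T)^\beta$. By Lemma A.1, the same bound holds for each $Q_r-\tilde Q_r$.

Expand $R_{t,k}-\tilde R_{t,k}$ as a telescoping sum of $k$ terms. Each contains one such difference and two products of contractions, one of which has length at least $(k-1)/2$. Part (i) and the Cauchy–Schwarz inequality give the assertion. □
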